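# Split dead-end elimination can strengthen the semidefinite relaxation for rotamer selection exponentially

Claude

*Autonomous unpublished manuscript*

**Key Words:** Side Chain Positioning, Dead-End Elimination, Semidefinite Programming, Extended Formulations, Extended Resolution.

**AMS Subject Classification:** 90C22, 90C27, 68Q17, 03F20.

## Abstract

Side chain positioning (SCP) is often solved by discarding rotamers with dead-end elimination and then applying a convex relaxation. Burkowski, Cheung and Wolkowicz [4] combine Goldstein's elimination criterion with a facially reduced semidefinite programming (SDP) relaxation. We show that changing to the *split* criterion can make this method exponentially stronger.

We construct a family of synthetic instances with $p$ residues, at most 21 rotamers per residue and bounded interaction degree. One pass of split elimination, in the given order of the rotamers, makes the relaxation exact without any cuts. Without elimination, the family needs $\Omega(p)$ levels of the Lasserre hierarchy, and every SDP relaxation whose feasible set is independent of the energies needs size $2^{\Omega(p)}$. For short-range interactions in three dimensions the same holds with $p^{2/3}$ in place of $p$. Both orders are optimal.

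Finally, if factoring Blum integers is hard for polynomial-size circuits, then no polynomial-time lower bound that is monotone in the energies comes within a factor of two on all instances that the method solves.

## 1 Introduction

Predicting or designing a protein structure requires placing side chains on a fixed backbone. Each residue has a finite set of candidate positions, its *rotamers*. The side chain positioning problem (SCP) asks for one rotamer per residue so that a sum of self and pairwise energies is minimal.

An SDP relaxation of SCP was introduced in [6]. In [4] it is regularized by facial reduction and tightened by nonnegativity cuts, and it then solves the test proteins essentially to optimality; see also [5]. In both [4] and [5], the input is first filtered by *dead-end elimination* (DEE) [8] in order to make it smaller. We ask how much this filter can contribute to the *strength* of the bound, and whether a better relaxation could take its place.

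### 1.1 Problem definition

#### 1.1.1 Two elimination criteria

Goldstein's criterion [9], used in [4], deletes a rotamer if one competitor at the same residue is better whatever the other residues do. The split criterion of Pierce, Spriet, Desmet and Mayo [22] lets the competitor depend on the rotamer of one other residue.

Goldstein's criterion never changes the value of the SDP with all nonnegativity cuts. The split criterion never changes the value of the linear programming (LP) relaxation (Proposition 2.1). One might therefore expect that split elimination followed by the SDP is dominated by some moderately larger SDP.

#### 1.1.2 Results

This expectation is false.

- Split elimination followed by the smallest relaxation in [4] solves instances for which SDP relaxations with energy-independent feasible sets need size $2^{\Omega(p)}$, even for a rough approximation (Theorem 5.1). Enumerating all conformations gives size $2^{O(p)}$. For short-range instances in three dimensions the corresponding size is $2^{\Theta(p^{2/3})}$.
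- Every extended resolution refutation can be encoded in extra residues so that the same method certifies its conclusion (Proposition 6.1). Under the factoring assumption, this rules out every polynomial-time monotone bound as a substitute (Theorem 6.2).

These are worst-case results. The energies do not come from a force field, and the constants are large. We work with exact optimal solutions and do not impose the energy ceiling used in the implementation of [4].

#### 1.1.3 Earlier work

Shekhovtsov [24] showed that Goldstein's criterion and several other partial optimality methods are captured by the LP relaxation. Proposition 2.1 is an observation of the same kind. We know of no earlier separation between single-rotamer elimination followed by a fixed SDP and general SDP relaxations.

Lower bounds for general SDP relaxations begin with Lee, Raghavendra and Steurer [17]. Exponential or nearly exponential bounds were obtained in 2026 for matching [20], constraint satisfaction [14, 21] and explicit matroids [21]. So some polynomial-time problems are already known to need very large SDPs. In our separation, the efficient method is itself the first Lasserre level, preceded only by a local pruning rule. Our Lemma 5.4 follows the strategy of those papers: test a factorization against a pseudo-expectation, after finding square roots with small Fourier tails. We prove the version we need, which tolerates a very small relative gap.

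The construction borrows several other ideas. Parity formulas and extension variables are due to Tseitin [25], and the degree bound for parity is due to Grigoriev [11]. It is known from satisfiability that redundancy rules can introduce definitions [15]. Towers of 2-lifts come from [1, 18], and collapsing such a tower while keeping degrees bounded appears in [3]. The routing in three dimensions is that of Kolmogorov and Barzdin [13].

### 1.2 Outline

Section 2 defines the relaxations and the criteria. Section 3 introduces a residue with 21 rotamers that can remain undecided until elimination acts on it. Section 4 shows that the SDP can then carry out propositional reasoning. The exponential separation is proved in Section 5 and the result on monotone bounds in Section 6. Section 7 concludes.

### 1.3 Preliminaries

Residue $i\in\{1,\dots,p\}$ has rotamer set $\mathcal V_i$. As in [4], the $n_0$ rotamers are numbered residue by residue. A *conformation* $x\in\{0,1\}^{n_0}$ selects one rotamer from each set. Its energy is
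$$E(x)=x^TEx=\sum_u e(u)x_u+\sum_{u<v}e(u,v)x_ux_v ,$$
where $e(u,v)=e(v,u)$ vanishes within a residue. We call the numbers $e(u)$ and $e(u,v)$ the *energies*, and write $\mathrm{val}(E)=\min_x E(x)$.

Two residues *interact* if some energy between them is nonzero. The *interaction degree* is the maximum degree of the resulting graph. An instance is *short-range* if its residues are placed on $\mathbb Z^3$, a bounded number per point, so that interacting residues occupy equal or adjacent points.

We write $\mathcal S^r_+$ for the cone of positive semidefinite matrices of order $r$. Matrices carry the trace inner product and the Frobenius norm. For $z\in\{0,1\}^n$ and $S\subseteq[n]$, put $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$.

## 2 Model Formulation

### 2.1 Relaxations

By the facial reduction in [4, Theorem 4.6], the relaxation of [4] without cuts can be written in Gram vectors as
$$
\begin{array}{ll}
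\min & \sum_u e(u)\|y_u\|^2+\sum_{u<v}e(u,v)\langle y_u,y_v\rangle\\[2pt]
\text{s.t.} & \|y_0\|=1,\qquad \sum_{u\in\mathcal V_i}y_u=y_0\quad\text{for all } i,\\[2pt]
&\langle y_u,y_v\rangle=0\quad\text{for distinct } u,v \text{ of the same residue.}
\end{array}\tag{2.1}
$$
The *cuts* are the inequalities $\langle y_u,y_v\rangle\ge0$. We write $\mathrm{dnn}(E)$ for the value with all cuts.

The LP relaxation (see [12]) has variables $\mu_u\ge0$, and $\mu_{uv}=\mu_{vu}\ge0$ for rotamers of different residues. Its constraints are $\sum_{u\in\mathcal V_i}\mu_u=1$ and $\sum_{v\in\mathcal V_j}\mu_{uv}=\mu_u$. Its value satisfies $\mathrm{lp}(E)\le \mathrm{dnn}(E)$.

Level $r$ of the Lasserre hierarchy [16] has value $\mathrm{las}_r(E)=\inf L(E)$. Here $L$ ranges over linear functionals on functions of the conformation such that $L(1)=1$, and $L(q^2)\ge0$ whenever $q$ is a sum of functions of at most $r$ residues each. Level one is (2.1). Since $x_ux_v=(x_ux_v)^2$, we have $\mathrm{dnn}(E)\le\mathrm{las}_2(E)$.

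More generally, fix the rotamer sets. An *SDP relaxation of size $s$* is an affine image $\mathcal F$ of an affine slice of $\mathcal S^s_+$ such that $xx^T\in\mathcal F$ for every conformation $x$. Its bound on $E$ is $\inf_{Y\in\mathcal F}\langle E,Y\rangle$. Linear inequalities count as diagonal blocks of order one. The set $\mathcal F$ does not depend on $E$.

### 2.2 Pre-processing by split elimination

Let $\mathcal U_j\subseteq\mathcal V_j$ be the rotamers not yet deleted. The *split criterion* deletes $u\in\mathcal U_i$ if there is a residue $k\ne i$ such that, for each $w\in\mathcal U_k$, some $u'\in\mathcal U_i$ satisfies
$$
e(u)-e(u')+e(u,w)-e(u',w)+\sum_{j\ne i,k}\ \min_{v\in\mathcal U_j}\big(e(u,v)-e(u',v)\big)>0. \tag{2.2}
$$
Inequality (2.2) says exactly that replacing $u$ by $u'$ lowers the energy of every remaining conformation that contains $u$ and $w$. Hence every optimal conformation survives. *Goldstein's criterion* is the case in which $u'$ does not depend on $w$.

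> **Algorithm 1.**
> 1. For $u=1,\dots,n_0$ in turn, delete $u$ if it meets the split criterion.
> 2. Solve (2.1), without cuts, on the remaining rotamers.

We say that Algorithm 1 *solves* $E$ if the SDP in step 2 has a unique optimal Gram matrix and this matrix has rank one. The matrix then represents the optimal conformation, and the bound equals $\mathrm{val}(E)$.

**Proposition 2.1.** *A deletion by Goldstein's criterion preserves $\mathrm{dnn}$. A deletion by the split criterion preserves $\mathrm{lp}$.*

*Proof.* Neither value can decrease, since solutions can be padded with zeros.

For the first claim, take vectors satisfying all cuts, replace $y_{u'}$ by $y_{u'}+y_u$, and drop $y_u$. The result is feasible. For each $j\neq i$, the numbers $\langle y_u,y_v\rangle$, $v\in\mathcal U_j$, are nonnegative and sum to $\|y_u\|^2$. The objective therefore falls by at least $\|y_u\|^2$ times the minimum over $w$ of the left side of (2.2).

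For the second claim, we may assume $\mu_u>0$. For each $w\in\mathcal U_k$, with competitor $u'$, move mass $\mu_{uw}$ from $u$ to $u'$ and from $(u,w)$ to $(u',w)$. For each $v$ outside residues $i$ and $k$, move mass $\mu_{uw}\mu_{uv}/\mu_u$ from $(u,v)$ to $(u',v)$. The result is feasible and has no mass on $u$. The objective falls by at least the $\mu_{uw}$-weighted sum of the left sides of (2.2). □

## 3 Networks of Residues

In this section we build instances in which certain residues are meant to copy information from earlier ones. Before elimination they can decline to do so at small cost. Split elimination removes this option.

### 3.1 Joins and their energies

Let $Q=\{0,1\}^2$. A *network* is an ordered list of residues, each an *input* or a *join*. Every residue has distinguished rotamers called *leaves*. The leaves of an input are $0$ and $1$, and it has no other rotamers. The leaves of a join are the 16 elements of $Q\times Q$.

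A *feature* of a residue is a map from its leaves to $Q$. A *bit* is a map from its leaves to $\{0,1\}$. Two bits $a,b$ of the same residue form a feature $(a,b)$, and we identify a single bit $a$ with the feature $(a,0)$.

Each join is specified by two features $h_1,h_2$ of earlier residues, its *parents*, which may coincide. Let $\pi_1,\pi_2$ be its own two coordinate features. The pairs $(\pi_1,h_1)$ and $(\pi_2,h_2)$ are its *links*. There are two kinds of join.

- A *hard* join has only its 16 leaves. Its parents must be inputs or hard joins.
- A *soft* join has 21 rotamers. First comes a *root*, on which both coordinates are undefined. Next come four *stems* $\alpha\in Q$, on which $\pi_1=\alpha$ and $\pi_2$ is undefined. The 16 leaves come last.

A conformation *breaks* a link $(\pi,h)$ if $\pi$ is defined and the parent is not at a leaf where $h$ equals $\pi$.

Fix a bit $t$ of a hard join and positive integers $K,M$. Denote the input bits by $z_1,\dots,z_n$. The instance of the network is
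$$
E(x)=K(1-t)+\sum_{i=1}^n z_i+\#\{\text{undefined coordinates}\}+M\cdot\#\{\text{broken links}\}. \tag{3.1}
$$
The first three terms are self energies. The last consists of pair energies, each at most $2M$.

**Lemma 3.1.** *Step 1 of Algorithm 1 deletes all roots and stems of* (3.1).

*Proof.* When the pass reaches a soft join, its parents have only leaves left, by induction.

For the root, split on the first parent. Against its leaf $w$, use the stem $h_1(w)$ as competitor. For a stem $\alpha$, split on the second parent and use the leaf $(\alpha,h_2(w))$. In both cases the competitor comes later in the order, so it is still present.

Each replacement defines one more coordinate without breaking its link, and does not affect the other link of the join. No link from a later join becomes broken: if its coordinate is defined, it was already broken, because the present join was not at a leaf. The energy thus falls by at least one. □

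**Remark 3.2.** Deleted rotamers may safely be retained as competitors, since optimal conformations of the original instance still survive. In that variant the test only becomes easier as the sets shrink. Exhaustive elimination in any order then removes all roots and stems.

### 3.2 The SDP after elimination

A *solution* of a network is a family of vectors satisfying the constraints of (2.1) with leaves as the only rotamers. On each residue, the masses $\|y_u\|^2$ form a probability distribution. For features $h,h'$ define
$$
y(h)=\Big(\sum_{u:\,h(u)=\alpha}y_u\Big)_{\alpha\in Q},\qquad D(h,h')=\tfrac1{\sqrt2}\,\|y(h)-y(h')\|.
$$
Then $D$ satisfies the triangle inequality. We have $\|y(h)\|=1$, and $\langle y_u,y_v\rangle$ sums to one over the leaves of any two residues. Hence
$$
D(h,h')^2=\sum_{u,v:\ h(u)\ne h'(v)}\langle y_u,y_v\rangle. \tag{3.2}
$$
If $h,h'$ belong to the same residue, this is the mass of the event $h\ne h'$. For every map $\theta:Q\to Q$, Cauchy–Schwarz on the fibres of $\theta$ gives
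$$
D(\theta\circ h,\theta\circ h')\le 2D(h,h'). \tag{3.3}
$$

The constant feature $0$ has the same $y(0)$ on every residue. For a bit $a$ put $|a|=D(a,0)$, so that $|a|^2$ is the mass of $a=1$. Finally, put
$$\rho^2=\sum_{\text{links }(\pi,h)}D(\pi,h)^2 .$$
Adding joins cannot decrease $\rho$, so the upper bounds proved below persist when the network grows.

**Proposition 3.3.** *Suppose that $|t|\le\Lambda\rho$ for every solution, and that $M>K\Lambda^2$. Then Algorithm 1 solves* (3.1), *and $\mathrm{val}(E)=K$.*

*Proof.* By (3.2), the objective value of a solution is
$$
K(1-|t|^2)+\sum_i|z_i|^2+M\rho^2\ \ge\ K+\sum_i|z_i|^2+(M-K\Lambda^2)\rho^2 .
$$
Let $x^*$ have all inputs zero and every join at the leaf $(h_1,h_2)$ prescribed by its parents. Its rank-one solution has $\rho=0$, hence $t=0$, hence value $K$.

Any solution of value $K$ has $\rho=0$ and all $|z_i|=0$. If the parents of a join are each concentrated on one leaf, then $y(\pi_1)=y(h_1)$ and $y(\pi_2)=y(h_2)$ concentrate the join on the prescribed leaf. By induction, the solution is that of $x^*$.

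An optimal conformation survives step 1. It consists of leaves by Lemma 3.1, so it equals $x^*$. The SDP in step 2 is therefore a restriction of the SDP on the leaves, and it contains the unique optimum of the latter. □

## 4 Propositional Reasoning in the SDP Relaxation

The main result of this section, Theorem 4.3, turns a resolution derivation into the hypothesis of Proposition 3.3. All inequalities are asserted for every solution. We never use the sign of an inner product, which is why no cuts are needed.

The first lemma shows that one join turns closeness of bits into closeness of pairs.

**Lemma 4.1.** *If the network contains a join of $h=(a_1,a_2)$ and $h'=(b_1,b_2)$, then*
$$D(h,h')\le D(a_1,b_1)+D(a_2,b_2)+10\rho.$$

*Proof.* Write $\pi_1=(a_1',a_2')$ and $\pi_2=(b_1',b_2')$. These features lie on one residue, so a union bound gives
$$D(\pi_1,\pi_2)\le D(a_1',b_1')+D(a_2',b_2').$$
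By (3.3), $D(a_i',b_i')\le D(a_i,b_i)+4\rho$. Finally, $D(h,h')\le D(\pi_1,\pi_2)+2\rho$. □

Let $a,b$ be bits and let $\theta$ be a binary Boolean operation. On a join of $a$ and $b$, let $a',b'$ be the first components of $\pi_1,\pi_2$. We call the bit $\theta(a',b')$ the *gate* $\theta(a,b)$. Note that $D(a,a')\le2\rho$ and $D(b,b')\le2\rho$. Negation needs no new residue and preserves $D$.

A *circuit on bits* $a_1,\dots,a_k$ is a Boolean circuit with binary gates whose input nodes are labelled by the $a_i$ and whose other nodes are realized by the corresponding gates of the network. Different nodes may carry the same bit. A *literal* is a node or its negation, and the operands of a gate may be literals. An inequality between literals refers to the Boolean functions they compute when the input nodes are treated as independent variables.

**Lemma 4.2.** *Let $T_0,T_1,T_2$ be literals, or the constant $0$, in a circuit with at most four gates on at most three bits. Suppose $T_0\le T_1\vee T_2$. Then adding at most six soft joins gives*
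$$|T_0|\le|T_1|+|T_2|+O(\rho),$$
*with an absolute constant.*

*Proof.* Let the bits be $a,b,c$. Join $a$ with $b$, and join the resulting pair $(a',b')$ with $c$. The second join carries bits $\hat a,\hat b,\hat c$ within distance $4\rho$ of $a,b,c$. For a literal $T$, let $\hat T$ be the bit of this residue obtained by applying the function of $T$ to $\hat a,\hat b,\hat c$.

For each gate $T=\theta(S_1,S_2)$, add a join of its pair $(S_1',S_2')$ with $(\hat S_1,\hat S_2)$. Lemma 4.1 and (3.3) give
$$D(T,\hat T)\le2\big(D(S_1,\hat S_1)+D(S_2,\hat S_2)+14\rho\big).$$
Hence $D(T,\hat T)=O(\rho)$ for every literal. The bits $\hat T_i$ lie on one residue and satisfy $\hat T_0\le\hat T_1\vee\hat T_2$ on every leaf. So $|\hat T_0|\le|\hat T_1|+|\hat T_2|$, and the triangle inequality completes the proof. □

Regard the nodes of a circuit as propositional variables. The *defining clauses* of a gate are the non-tautological clauses, in the gate and its operands, that follow from the gate's equation. The *size* of a resolution derivation is its number of literal occurrences.

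**Theorem 4.3.** *Let $T$ be a node of a circuit on arbitrary bits. Suppose that the unit clause $\neg T$ has a resolution derivation of size $s$ from the defining clauses. Then adding $O(s^2)$ soft joins gives $|T|\le2^{O(s)}\rho$. The parents of the new joins are residues of the circuit or other new joins.*

*Proof.* The defining clauses are satisfiable, so no derived clause is empty. For each clause $C=\neg l_1\vee\dots\vee\neg l_k$ of the derivation, add the chain of soft gates
$$q_1=l_1,\qquad q_j=q_{j-1}\wedge l_j,\qquad q_C=q_k .$$
We call $l_1,\dots,l_k$ the *falsifying literals* of $C$. We write $a\setminus b$ for a soft gate $a\wedge\neg b$, added when first needed.

If $C$ is a defining clause, then $q_C\le0$ in a circuit with at most three gates on the two operands. Lemma 4.2 gives $|q_C|=O(\rho)$.

Now let $C$ be the resolvent of $A$ and $B$ on the variable $z$. We may assume that every falsifying literal of $A$ is $z$ or one of the $l_j$, and every falsifying literal of $B$ is $\neg z$ or one of the $l_j$. Put $q=q_C$, and add the gates $r=q\wedge z$ and $r'=q\wedge\neg z$. Each Boolean inequality below involves at most four gates on at most three bits, and we apply Lemma 4.2 to each.

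1. We have $q\setminus q_k\le0$. For $j\geq2$, on the bits $q,q_{j-1},l_j$, we have
$$q\setminus q_{j-1}\le q\setminus q_j,\qquad q\setminus l_j\le q\setminus q_j .$$
Descending in $j$ gives $|q\setminus l_j|=O(s\rho)$ for all $j$.

2. We have $r\setminus l_j\le q\setminus l_j$ and $r\setminus z\le0$. So $|r\setminus l|=O(s\rho)$ for every falsifying literal $l$ of $A$.

3. Let $a_j=a_{j-1}\wedge l_j'$ be the chain of $A$. On the bits $r,a_{j-1},l'_j$ we have
$$r\setminus a_j\le(r\setminus a_{j-1})\vee(r\setminus l_j').$$
Ascending in $j$ gives $|r\setminus q_A|=O(s^2\rho)$.

4. From $r\le(r\setminus q_A)\vee q_A$ we get $|r|\le|q_A|+O(s^2\rho)$. In the same way, $|r'|\le|q_B|+O(s^2\rho)$.

5. From $q\le r\vee r'$ we get $|q_C|\le|q_A|+|q_B|+O(s^2\rho)$.

There are at most $s$ inferences, and each adds $O(s)$ joins. The last clause has $q_C=T$, so the recurrence gives $|T|=O(2^ss^2\rho)$. □

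**Corollary 4.4.** *Let $T_0\le T_1\vee\dots\vee T_l$ hold among distinct nodes of a circuit with at most $g$ nodes. Then adding $O_g(1)$ soft joins, attached only to the circuit and to each other, gives*
$$|T_0|\le|T_1|+\dots+|T_l|+O_g(\rho).$$

*Proof.* Put $U_0=T_0$ and $U_j=U_{j-1}\setminus T_j$. Then $U_l$ is identically zero. By completeness of resolution, $\neg U_l$ has a derivation of size bounded in terms of $g$. Theorem 4.3 gives $|U_l|=O_g(\rho)$. Now apply Lemma 4.2 to $U_{j-1}\le U_j\vee T_j$ for each $j$. □

## 5 The Exponential Separation

This section proves our main result.

**Theorem 5.1.** *There are constants $c,C>0$ such that the following holds for infinitely many $p$ and every integer $1\le K\le2^{cp}$. There is a finite family of instances on common rotamer sets, with $p$ residues, at most 21 rotamers per residue, interaction degree at most $C$ and integer energies in $[0,Kp^3]$, such that:*

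1. *every member has optimal value $K$ and is solved by Algorithm 1;*
2. *every member satisfies $\mathrm{las}_r(E)\le2p$ for all $r\le cp$;*
3. *every SDP relaxation of size at most $2^{cp}$ gives a bound below $3p$ on some member.*

*The same statement holds for short-range instances with a common placement, with $cp$ replaced by $cp^{2/3}$ throughout.*

For example, $K=p^2$ gives polynomially bounded energies and bounds that are too small by a factor of at least $p/3$. By Proposition 2.1 and item 2, Goldstein elimination followed by (2.1) with any set of cuts gives at most $2p$ on these instances. So does split elimination followed by the LP.

### 5.1 A parity network of linear size

A *2-lift* of a graph replaces each vertex $v$ by two vertices $v',v''$, and each edge $e$ by a perfect matching $\{e',e''\}$ between the corresponding pairs. By [18], there are cubic graphs $G_0=K_{3,3},G_1,G_2,\dots$, each a 2-lift of its predecessor, whose second largest eigenvalue is at most $2\sqrt2$.

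Fix a large $k$. Let $G_k$ have $N$ vertices and $n=3N/2$ edges. For every vertex set $W$, the eigenvalue bound shows that the cut $\delta(W)$ satisfies
$$
|\delta(W)|\ge(3-2\sqrt2)\frac{|W|(N-|W|)}N\ge\frac1{12}\min(|W|,N-|W|). \tag{5.1}
$$
Give one vertex of $G_k$ the charge $c_v=1$ and all others charge $0$. On the lower graphs put $c_v=c_{v'}\oplus c_{v''}$. The total charge is odd on every level.

The network consists of the following.

- For each edge of $G_k$, an input $z_e$. For each edge of a lower graph, a soft gate $z_e=z_{e'}\oplus z_{e''}$.
- For each vertex of each graph, a bit $g_v$, computed by two gates, that indicates $\bigoplus_{e\ni v}z_e=c_v$. These gates are hard on $G_k$ and soft on the lower graphs.
- On $G_k$, put $t_v=g_v$. On the lower graphs, a hard gate $t_v=t_{v'}\wedge t_{v''}$.
- Five hard gates computing the conjunction $t$ of the six bits $t_v$ of $G_0$.
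- For every vertex, a soft gate $f_v=t_v\setminus g_v$.

On $G_k$ we have $f_v\le0$. On a lower graph, the parity equation at $v$ is the sum of those at $v'$ and $v''$. Hence
$$f_v\le f_{v'}\vee f_{v''}$$
in a circuit of bounded size on eight bits, namely $t_{v'}$, $t_{v''}$ and the six edges at $v'$ and $v''$. On $G_0$, the six parity equations sum to $0=1$. Hence $t\le\bigvee_{v\in G_0}f_v$ in a circuit of bounded size on the six $t_v$ and the nine $z_e$.

Apply Corollary 4.4 to each of these $O(n)$ inequalities and add the results. This gives
$$|t|\le O(n)\,\rho. \tag{5.2}$$
Each residue takes part in a bounded number of applications. The completed network therefore has $\Theta(n)$ residues and bounded interaction degree.

### 5.2 The short-range version

Place these residues at distinct points of an $\ell\times\ell$ square at height zero, with $\ell=O(\sqrt n)$. View each link as running from the parent, its source, to the join, its target.

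Assign positive heights to the links so that links of equal height have sources in different rows and targets in different columns. Each link conflicts with $O(\ell)$ others, so a greedy assignment uses $O(\ell)$ heights. Route each link up to its height, along the row of its source, along the column of its target, and down. Every route has length $O(\ell)$, and every lattice point lies on a bounded number of routes.

Replace each link $(\pi,h)$ by a chain of new joins, one at each point of its route. The first is a join of $h$ with itself. Each later one joins the feature $\pi_1$ of its predecessor with itself. The target uses the last $\pi_1$ in place of $h$. The new joins are of the same kind as the target, hard or soft, and precede it in the order.

A solution of the new network restricts to a solution of the old one. The triangle inequality and Cauchy–Schwarz along each chain give $\rho_{\rm old}^2\le O(\ell)\rho_{\rm new}^2$. So (5.2) becomes $|t|\le O(n^{5/4})\rho$. The new instance is short-range and has $O(n^{3/2})$ residues.

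From now on we treat both versions together. Let $p_0\ge n$ be the number of residues. Choose an integer $\Lambda=O(n^{5/4})$ with $|t|\le\Lambda\rho$, and put $M=K\Lambda^2+1$. By Proposition 3.3, Algorithm 1 solves the resulting instance $E$, and $\mathrm{val}(E)=K$. For large $n$ its energies are at most $Kp_0^3$.

### 5.3 The Lasserre bound before elimination

For $z\in\{0,1\}^n$, define a conformation $\sigma(z)$ as follows.

- The inputs take the values $z$, and the hard gates computing the $g_v$ take their correct leaves.
- Every hard conjunction gate used to form the $t_v$ and $t$ takes the leaf $((1,0),(1,0))$.
- Hard joins on a route copy the value of the feature at its source.
- Every soft join is at its root.

The rotamer of each residue depends on at most three coordinates of $z$. We have $t=1$, and exactly one link is broken for each vertex of $G_k$ with $g_v=0$. Thus
$$
E(\sigma(z))=\sum_e z_e+2\,\#\{\text{soft joins}\}+M\sum_{v\in G_k}(1-g_v(z)). \tag{5.3}
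$$

Put $d=\lfloor N/200\rfloor$. The next lemma is Grigoriev's argument [11].

**Lemma 5.2.** *For large $n$ there is a linear functional $L$ on functions on $\{0,1\}^n$ such that*
$$
L(1)=1,\qquad |L(\chi_S)|\le1\ \text{ for all }S,\qquad L(q^2)\ge0\ \text{ if }\deg q\le d, \tag{5.4}
$$
*and $L(E\circ\sigma)\le2p_0$.*

*Proof.* Let $S$ be a cut with $|S|\le2d$. By (5.1), $S=\delta(W)$ for a unique set $W=W(S)$ with $|W|<N/8$. Put $L(\chi_S)=(-1)^{\sum_{v\in W}c_v}$. For all other $S$ put $L(\chi_S)=0$.

Call two sets of size at most $d$ equivalent if their symmetric difference is a cut. This is an equivalence relation, and $L(\chi_S\chi_{S'})=0$ for inequivalent sets. For $S,S'$ in the class of $S_0$,
$$W(S\triangle S')=W(S\triangle S_0)\,\triangle\, W(S'\triangle S_0),$$
because both sides have the same cut and are too small to be complementary. Hence
$$L(\chi_S\chi_{S'})=L(\chi_{S\triangle S_0})\,L(\chi_{S'\triangle S_0}).$$
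The moment matrix is thus a direct sum of positive semidefinite blocks of rank one, which proves (5.4).

Finally, $1-g_v=\frac12(1-(-1)^{c_v}\chi_{\delta(v)})$ has value zero under $L$, and $L(z_e)\le1$. Now use (5.3). □

**Corollary 5.3.** *If $r\le d/3$, then $\mathrm{las}_r(E)\le2p_0$.*

*Proof.* Composing a function of $r$ residues with $\sigma$ gives degree at most $3r$. So $q\mapsto L(q\circ\sigma)$ is feasible at level $r$. □

### 5.4 Arbitrary SDP relaxations

For $\xi\in(\{0,1\}^b)^n$ and $\eta\in[b]^n$, write $\xi[\eta]=(\xi_{1,\eta_1},\dots,\xi_{n,\eta_n})$.

**Lemma 5.4.** *Let $L$ satisfy* (5.4), *and let $f:\{0,1\}^n\to[0,F]$ have $L(f)\le-1$. Let $b=\lambda^2$ for a positive integer $\lambda$. If $f(\xi[\eta])=\langle A_\xi,B_\eta\rangle$ for all $\xi,\eta$, with $A_\xi,B_\eta\in\mathcal S^r_+$, then*
$$r^{3/2}\ge\frac{\lambda^d}{4\cdot8^nF^2}.$$

*Proof.* *Normalization.* After restricting to the range of $\sum_\xi A_\xi$, we may assume that this sum is positive definite. By a congruence, we may also assume that $I$ maximizes the determinant on the convex hull of the $A_\xi$. Differentiating towards $A_\xi$ gives $\operatorname{trace}A_\xi\le r$, so $\|A_\xi\|\le r$. Since $I$ lies in the convex hull, $\operatorname{trace}B_\eta\le F$.

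*Choice of $\eta$.* For $z\in\{0,1\}^i$, let $V_i(z)$ be the block column with blocks $\lambda^{-|S|/2}\chi_S(z)I_r$, $S\subseteq[i]$. By induction on $i$ we choose $\eta_1,\dots,\eta_i$ and matrices $H=H(\xi_{i+1},\dots,\xi_n)\succeq0$ of order $2^ir$ such that
$$
V_i(z)^TH\,V_i(z)=\mathbb E_{\xi_1,\dots,\xi_i}\big[A_\xi\ \big|\ \xi_{j,\eta_j}=z_j\text{ for } j\le i\big],\qquad \mathbb E\|H\|^2\le2^ir^2. \tag{5.5}
$$
All expectations are uniform. For $i=0$ take $H=A_\xi$.

For the inductive step, fix $\xi_{i+2},\dots,\xi_n$ and a candidate $j\in[b]$. Let $\bar H$ and $H_j$ be the means over $\xi_{i+1}$ of $H$ and of $(-1)^{\xi_{i+1,j}}H$. The conditional means of $H$ given $\xi_{i+1,j}=0$ and $1$ are $\bar H\pm H_j$. Write their positive semidefinite square roots as $R\pm\Delta$. Then
$$R^2+\Delta^2=\bar H,\qquad R\Delta+\Delta R=H_j .$$
The matrix
$$H'=\begin{bmatrix}R&\sqrt\lambda\,\Delta\end{bmatrix}^T\begin{bmatrix}R&\sqrt\lambda\,\Delta\end{bmatrix}$$
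satisfies the identity in (5.5) for $i+1$, with $\eta_{i+1}=j$.

To bound its norm, use an orthonormal eigenbasis of $\Delta$, with eigenvalues $\nu_l$. Since $R\pm\Delta\succeq0$, we have $R_{ll}\ge|\nu_l|$. Therefore $|(H_j)_{ll}|=2|\nu_l|R_{ll}\ge2\nu_l^2$, and so $\|\Delta^2\|\le\frac12\|H_j\|$. It follows that
$$\|H'\|=\|R^2+\lambda\Delta^2\|\le\|\bar H\|+\tfrac\lambda2\|H_j\| .$$
Square and average over $j$. Since $b=\lambda^2$, Bessel's inequality gives
$$\mathbb E_j\|H'\|^2\le2\|\bar H\|^2+\tfrac12\sum_j\|H_j\|^2\le2\,\mathbb E_{\xi_{i+1}}\|H\|^2 .$$
Now average over $\xi_{i+2},\dots,\xi_n$ and take the best $j$ as $\eta_{i+1}$. This proves (5.5).

*Testing with $L$.* At $i=n$ we have $\operatorname{trace}H\le(2^nr)^{1/2}\|H\|\le2^nr^{3/2}$. By (5.5),
$$f(z)=\big\|H^{1/2}V_n(z)B_\eta^{1/2}\big\|^2=\Big\|\sum_S\chi_S(z)\Gamma_S\Big\|^2$$
for matrices $\Gamma_S$ with $\|\Gamma_S\|^2=\lambda^{-|S|}\langle H_{SS},B_\eta\rangle$. Hence
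$$\sum_{|S|>d}\|\Gamma_S\|^2\le\lambda^{-d}F\,2^nr^{3/2},\qquad \sum_S\|\Gamma_S\|^2=\mathbb Ef\le F .$$
Expand $L(f)=\sum_{S,S'}L(\chi_S\chi_{S'})\langle\Gamma_S,\Gamma_{S'}\rangle$. By (5.4), the terms with $|S|,|S'|\le d$ have a nonnegative sum. Cauchy–Schwarz on the other terms gives
$$1\le-L(f)\le2\sum_{|S|>d}\|\Gamma_S\|\sum_{S'}\|\Gamma_{S'}\|\le2^{n+1}\big(\lambda^{-d}F^2\,2^nr^{3/2}\big)^{1/2}.$$
Squaring proves the lemma. □

*Proof of Theorem 5.1.* Since $d\ge n/400$ for large $n$, we can fix a constant integer $\lambda$ with $\lambda^d\ge2^{7n}$. Put $b=\lambda^2$.

*The family.* For residue $i$, let $J_i$ be a set of at most three coordinates that determine its rotamer $\sigma_i(z)$. Make one copy $(i,\phi)$ of this residue for each $\phi\in[b]^{J_i}$. The copies take the place of $i$ in the order and, in the short-range version, in the lattice. There are now $p\le b^3p_0$ residues.

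We have $p=O(n)$ in the first version and $p=O(n^{3/2})$ in the second. Choose $c$ so that $cp$, respectively $cp^{2/3}$, is at most $d/3$. In particular $K\le2^{n/2}$.

For $\eta\in[b]^n$, call the copies $(i,\eta|_{J_i})$ *active*. The instance $E_\eta$ places the energies of $E$ on the active copies. An inactive copy has no pair energies. Its self energy is $0$ on its first rotamer and $1$ on the others.

*Items 1 and 2.* Step 1 of Algorithm 1 reduces each inactive copy to its first rotamer, and treats the active copies as it treats $E$. This proves item 1. Fixing the inactive copies at their first rotamers and applying Corollary 5.3 proves item 2.

*Item 3.* Suppose that a relaxation of size $s$ gives a bound of at least $3p$ on every $E_\eta$. Restrict its semidefinite cone to the minimal face containing the feasible set. Slater's condition then holds, so the dual optimum is attained for each $E_\eta$. Pair the dual slack matrices with fixed feasible preimages of the matrices $xx^T$, and add one diagonal entry for the excess of the bound over $3p$. This gives the standard factorization [10]
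$$E_\eta(x)-3p=\langle A_x,B_\eta\rangle,\qquad A_x,B_\eta\in\mathcal S_+^{s+1}.$$

For $\xi\in(\{0,1\}^b)^n$, let $x^\xi$ give the copy $(i,\phi)$ the rotamer $\sigma_i$ evaluated at $(\xi_{e,\phi(e)})_{e\in J_i}$. Then
$$E_\eta(x^\xi)=E(\sigma(\xi[\eta]))+\#\{\text{inactive copies not at their first rotamer}\}.$$
The number of inactive copies that *are* at their first rotamer is an inner product of two vectors in $\{0,1\}^p$, one depending on $\eta$ and one on $\xi$. Add it to the factorization as a diagonal block. Since there are $p-p_0$ inactive copies, we obtain a factorization of order $r=s+1+p$ of $f(\xi[\eta])$, where
$$f(z)=E(\sigma(z))-p_0-2p .$$

The factorization shows that $f\ge0$. By (5.3), $f\le MN\le2^n$ for large $n$. By Lemma 5.2, $L(f)\le p_0-2p\le-1$. Lemma 5.4 now gives $r^{3/2}\ge2^{2n-2}$, so $r\ge2^n$. Hence $s>2^{n/2}\ge2^{d/3}$ for large $n$, which proves item 3. □

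**Remark 5.5.** Both orders are optimal. Level $p$ is always exact, and so is the LP with one variable for each of the at most $21^p$ conformations. For a fixed short-range placement, the graph of all permitted interactions has treewidth $O(p^{2/3})$ by the geometric separator theorem [19]. Level $O(p^{2/3})$ is then exact, and so is the junction tree LP, which has size $2^{O(p^{2/3})}$; see [26].

## 6 Monotone Bounds

A lower bound $\beta(E)\le\mathrm{val}(E)$ is *monotone* if $\beta(E)\le\beta(E')$ whenever $E\le E'$ entrywise. Minimizing over any energy-independent set of nonnegative matrices that contains all $xx^T$ gives such a bound, whether or not the set is semidefinite representable. We show that, under a standard cryptographic assumption, no efficient monotone bound can replace Algorithm 1.

An *extended resolution* refutation of a 3-CNF $\varphi$ is a resolution refutation that may also use the defining clauses of new variables $y=l\wedge l'$, where $l,l'$ are earlier literals. This system polynomially simulates Frege systems [7].

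Let $\mathcal N_\varphi$ be the network whose $n$ inputs are the variables of $\varphi$ and whose hard gates compute each clause and then the conjunction $t$ of all clauses. Below, $s$ is always at least the length of $\varphi$.

**Proposition 6.1.** *There is a polynomial $\psi$ with the following property. If $\varphi$ has an extended resolution refutation of size at most $s$, then appending at most $\psi(s)$ soft joins to $\mathcal N_\varphi$ gives $|t|\le2^{\psi(s)}\rho$.*

*Proof.* Append a soft gate for each extension variable. For each clause $C$ of $\varphi$, derive $\neg t\vee C$ by resolving defining clauses down the circuit. Then repeat the refutation, carrying the literal $\neg t$ along. The last clause is $\neg t$; it cannot be empty, because the defining clauses are satisfiable. This derivation has polynomial size, so Theorem 4.3 applies. □

**Theorem 6.2.** *Let $\beta$ be a monotone lower bound on instances with nonnegative integer energies and at most 21 rotamers per residue. Suppose that $\beta$ can be evaluated within additive error one in polynomial time, and that $\beta(E)\ge\frac12\mathrm{val}(E)$ whenever Algorithm 1 solves $E$.*

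*Then there is an algorithm, polynomial in $s$, that accepts $(\varphi,s)$ if $\varphi$ has an extended resolution refutation of size at most $s$, and rejects if $\varphi$ is satisfiable. In particular, no such $\beta$ exists if factoring Blum integers is hard for polynomial-size circuits.*

*Proof.* Put $K=2(n+2\psi(s)+3)$ and $M=4^{\psi(s)}K+1$. For $0\le q\le\psi(s)$, form an instance $E'_q$ by appending $q$ residues with 21 rotamers each to the instance (3.1) of $\mathcal N_\varphi$.

The first rotamer of each new residue has self energy $2$. It has pair energy $0$ with all rotamers of $\mathcal N_\varphi$ and with the first rotamers of the other new residues. Every other energy involving a new residue equals $2M$. These instances can be written down from $\varphi$ and $s$ alone.

Suppose that $\varphi$ is satisfiable. Evaluate the circuit on a satisfying assignment and put every new residue at its first rotamer. This shows that $\beta(E'_q)\le n+2q\le K/2-3$ for all $q$.

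Suppose instead that $\varphi$ has a refutation of size at most $s$. Propositions 6.1 and 3.3 give an instance $E$ of value $K$, with some number $q\le\psi(s)$ of soft joins, that Algorithm 1 solves. Its roots are the first rotamers, so $E\le E'_q$ entrywise. Hence $\beta(E'_q)\ge\beta(E)\ge K/2$. Evaluating $\beta$ on all the $E'_q$ distinguishes the two cases.

The last assertion follows by a standard argument [23]. Suppose that $A(u,v)\wedge B(u,w)$ has a short refutation, and fix a value $a$ of the shared variables. If $B(a,\cdot)$ is satisfiable, substitution gives a short refutation of $A(a,\cdot)$. So running the algorithm on $A(a,\cdot)$ identifies an unsatisfiable side: acceptance identifies $A$, and rejection identifies $B$. This is feasible interpolation for extended resolution, and hence for Frege systems. Bonet, Pitassi and Raz [2] proved that Frege systems lack feasible interpolation if factoring Blum integers is hard for polynomial-size circuits. □

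## 7 Conclusion

With Goldstein's criterion, the method of [4] never exceeds the bound obtained from all nonnegativity cuts on the unfiltered instance. With the split criterion, the same SDP without cuts solves a family of instances on which every SDP relaxation of subexponential size fails, if its feasible set is independent of the energies. Up to the constant in the exponent, this is the largest possible gain.

For two rotamers per residue the two criteria coincide, while our construction uses 21. We do not know the smallest number that permits an exponential gain, or whether the energies can be bounded by a constant. We also leave open how much of the effect occurs in real proteins.

## References

[1] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26(5):495–519, 2006.

[2] M.L. Bonet, T. Pitassi, and R. Raz. On interpolation and automatization for Frege systems. *SIAM J. Comput.*, 29(6):1939–1967, 2000.

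[3] É. Bonnet, C. Geniet, E.J. Kim, S. Thomassé, and R. Watrigant. Twin-width II: small classes. In *Proc. SODA*, 2021.

[4] F. Burkowski, Y.-L. Cheung, and H. Wolkowicz. Efficient use of semidefinite programming for selection of rotamers in protein conformations. Preprint, University of Waterloo, January 2013.

[5] F. Burkowski, J. Im, and H. Wolkowicz. A Peaceman–Rachford splitting method for the protein side-chain positioning problem. arXiv:2009.01450, 2020.

[6] B. Chazelle, C. Kingsford, and M. Singh. A semidefinite programming approach to side chain positioning with new rounding strategies. *INFORMS J. Comput.*, 16(4):380–392, 2004.

[7] S.A. Cook and R.A. Reckhow. The relative efficiency of propositional proof systems. *J. Symbolic Logic*, 44(1):36–50, 1979.

[8] J. Desmet, M. De Maeyer, B. Hazes, and I. Lasters. The dead-end elimination theorem and its use in protein side-chain positioning. *Nature*, 356:539–542, 1992.

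[9] R.F. Goldstein. Efficient rotamer elimination applied to protein side-chains and related spin glasses. *Biophys. J.*, 66(5):1335–1340, 1994.

[10] J. Gouveia, P.A. Parrilo, and R.R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38(2):248–264, 2013.

[11] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 259:613–622, 2001.

[12] C.L. Kingsford, B. Chazelle, and M. Singh. Solving and analyzing side-chain positioning problems using linear and integer programming. *Bioinformatics*, 21(7):1028–1036, 2005.

[13] A.N. Kolmogorov and Ya.M. Barzdin. On the realization of networks in three-dimensional space. *Problemy Kibernetiki*, 19:261–268, 1967.

[14] P.K. Kothari and A.D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[15] O. Kullmann. On a generalization of extended resolution. *Discrete Appl. Math.*, 96/97:149–176, 1999.

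[16] J.B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11(3):796–817, 2001.

[17] J.R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015.

[18] A.W. Marcus, D.A. Spielman, and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 182(1):307–325, 2015.

[19] G.L. Miller, S.-H. Teng, W. Thurston, and S.A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 44(1):1–29, 1997.

[20] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[21] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[22] N.A. Pierce, J.A. Spriet, J. Desmet, and S.L. Mayo. Conformational splitting: a more powerful criterion for dead-end elimination. *J. Comput. Chem.*, 21(11):999–1009, 2000.

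[23] P. Pudlák. On reducibility and symmetry of disjoint NP pairs. *Theoret. Comput. Sci.*, 295:323–339, 2003.

[24] A. Shekhovtsov. Maximum persistency in energy minimization. arXiv:1404.3653, 2014.

[25] G.S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

[26] M.J. Wainwright and M.I. Jordan. Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations. Technical Report 671, Department of Statistics, University of California, Berkeley, 2004.
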